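# SHIFT-FREE POLYNOMIAL MODELS FOR COMPUTING SEVERAL EXTREME EIGENPAIRS OF REAL SYMMETRIC MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The block unconstrained models of Jiang, Cui and Dai recover the $r$ smallest eigenpairs of a symmetric matrix $A$ only if a shift exceeds $\lambda_r$. We ask whether the shift can be removed from models that are polynomials in $X^{\mathrm T}X$ and $X^{\mathrm T}AX$, $X\in\mathbb R^{n\times r}$, with coefficients independent of $A$. We give a model of order six in $X$ that is exact for every symmetric $A$ and has no spurious local minimizers, and we prove that no model of lower order is exact for every $A$. We then study the Hessian condition number at the minimizers. For coercive shift-free models that are affine in $A$ and have order at most $2r$, its worst case over matrices with unit gap grows at least like $\|A\|_2^2$. The sixth-order model attains this rate. A non-affine model of order at most 32, also without spurious local minimizers, has condition number exactly $(\lambda_n-\lambda_1)/(\lambda_{r+1}-\lambda_r)$ whenever the gap is at most 1 and the spectral width is at least 2. No tuning of the shifted models gives a smaller value.

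**Key words:** *extreme eigenpairs, variational principles, unconstrained optimization, lower bounds, condition number*

**Mathematics Subject Classification:** *15A18, 65F15, 65K10, 90C26*

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\le\cdots\le\lambda_n$, and let $1\le r<n$. For $X\in\mathbb R^{n\times r}$ write

$$G=X^{\mathrm T}X,\qquad H=X^{\mathrm T}AX .$$

The $r$ smallest eigenpairs can be found by minimizing the block Rayleigh quotient $R(X)=\mathrm{tr}(G^{-1}H)$. To avoid the inverse, Jiang, Cui and Dai [4] extended the principles of Auchmuty [1] to the $\beta$-order model

$$\min_{X\in\mathbb R^{n\times r}}\ \frac{\theta}{\beta}\|G\|_{\mathrm F}^{\beta/2}+\frac12\mathrm{tr}(H-\mu G),\qquad \beta>2,\ \theta>0. \tag{1.1}$$

They proved that (1.1) has a stationary point of rank $r$ if and only if $\mu>\lambda_r$. In that case its global minimizers span the wanted eigenspace, and it has no other local minimizers. Their more general model has the same threshold. They also report poor performance when $\mu$ is close to $\lambda_r$, and their code revises $\mu$ during the iteration.

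Related models need similar information. The trace-penalty model [8] and its weighted version [3] need a penalty parameter that is large relative to $\lambda_r$. The symmetric low-rank product model [5] amounts to the quartic case of (1.1). The orbital minimization functional $\mathrm{tr}((2I-G)H)$ [6, 7] needs $A$ to be shifted until it is negative definite. A valid shift can be computed from Ritz values, as in [4]. Our question is whether the variational principle itself needs one.

We call

$$f_A(X)=F(G,H) \tag{1.2}$$

a *model* if $F$ does not depend on $A$. It may depend on $n$ and $r$. If $F$ is a polynomial, the *order* of the model is $2\deg F$. A *lowest eigenspace* is a subspace spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. The model is *exact for $A$* if $f_A$ has a global minimizer and the range of every global minimizer is a lowest eigenspace. It is *shift-free* if it is exact for every symmetric $A\in\mathbb R^{n\times n}$. We know of no earlier shift-free polynomial model.

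We obtain the following results.

1. The sixth-order model
$$\min_{X\in\mathbb R^{n\times r}}\ S(X)=\frac16\mathrm{tr}(G^3)+\frac14\mathrm{tr}(GH)-\frac12\mathrm{tr}\,G-\frac{(\mathrm{tr}\,G)^3}{24r^2} \tag{1.3}$$
is shift-free, and its stationary points are global minimizers or strict saddle points (Theorem 2.2). No polynomial model of lower order is shift-free, even with polynomial filtering (Theorem 3.2).

2. The polynomial models cited above are affine in $A$. Every coercive shift-free polynomial model that is affine in $A$ and has order at most $2r$ has Hessian condition number $\Omega(\|A\|_2^2)$ on some matrices with unit gap (Theorem 3.3). Model (1.3) attains this rate (Theorem 2.3).

3. A non-affine polynomial model avoids this loss. Its condition number depends on the location of the spectrum only through a number in $[1,2]$ (Theorem 2.5). Its remaining dependence on the scale of $A$ cannot be avoided by any twice continuously differentiable shift-free model (Proposition 3.4).

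The third construction borrows two ideas: the truncated Neumann series for $G^{-1}$ from orbital minimization [7], and the smooth exact penalty of Fletcher [2]. In §2.1 we analyze stationary points through the singular value decomposition (SVD), as in [4].

The two models are studied in §2.1 and §2.2. The lower bounds are proved in §3, and §4 discusses their scope.

**Notations:** We put $\gamma=\lambda_{r+1}-\lambda_r$, $w=\lambda_n-\lambda_1$ and $s=\mathrm{tr}(G)/r$. A *strict saddle point* is a stationary point with a direction of negative curvature. At a global minimizer $X$, restrict the Hessian form to the orthogonal complement of the rotations $\{X\Omega:\Omega^{\mathrm T}=-\Omega\}$. The *condition number* $\kappa$ is the ratio of the largest to the smallest eigenvalue of this restriction, with $\kappa=\infty$ if the smallest is zero.

## 2 Shift-Free Variational Principles

### 2.1 Block Sixth-Order Model

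In the quartic case of (1.1) with $\theta=1$, an eigenvalue $\lambda$ and the corresponding squared singular value $y$ of a stationary point satisfy $\lambda=\mu-y$. Since $y>0$, only eigenvalues below $\mu$ can occur. Model (1.3) replaces this relation by $\lambda=\omega^2/y-y$, which maps $(0,\infty)$ onto the whole real line.

Since $(\mathrm{tr}\,G)^3\le r^2\mathrm{tr}(G^3)$, the sixth-order part of $S$ is at least $\frac18\mathrm{tr}(G^3)$. Hence $S$ is coercive for every $A$. Its gradient is

$$\nabla S(X)=XG^2+\tfrac12(XH+AXG)-\omega^2X,\qquad \omega=\sqrt{1+s^2/4}. \tag{2.1}$$

It costs one product $AX$ and about $6nr^2+O(r^3)$ further operations. Define

$$y(a,\omega)=\tfrac12\Big(\sqrt{a^2+4\omega^2}-a\Big),$$

the positive root of $y^2+ay=\omega^2$. We first describe the stationary points.

**Lemma 2.1.** *A matrix $X$ of rank $p\ge0$ is a stationary point of (1.3) if and only if*

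$$X=U\,\mathrm{Diag}(\sqrt{y_1},\dots,\sqrt{y_p})\,W^{\mathrm T}, \tag{2.2}$$

*where the columns of $U$ are orthonormal eigenvectors of $A$ with eigenvalues $a_1,\dots,a_p$, the matrix $W\in\mathbb R^{r\times p}$ has orthonormal columns, $y_i=y(a_i,\omega)$, and $\omega\ge1$ is the unique solution of*

$$\omega=\Big[1+\Big(\frac1{2r}\sum\nolimits_{i=1}^p y(a_i,\omega)\Big)^2\Big]^{1/2}. \tag{2.3}$$

*Proof.* We have $0<\partial y/\partial\omega\le1$. The right side of (2.3) is therefore a contraction of $[1,\infty)$ with constant $1/2$, and the solution is unique.

Let $X=UY^{1/2}W^{\mathrm T}$ be a compact SVD, with $Y=\mathrm{Diag}(y_i)$, and put $\widehat A=U^{\mathrm T}AU$. By (2.1), stationarity is equivalent to

$$UY^2+\tfrac12(UY\widehat A+AUY)-\omega^2U=0 .$$

The component orthogonal to the range of $U$ gives $AU=U\widehat A$. The remaining component reads

$$\tfrac12(y_i+y_j)\widehat A_{ij}=\delta_{ij}(\omega^2-y_i^2).$$

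This holds exactly when $\widehat A$ is diagonal and $y_i=y(\widehat A_{ii},\omega)$. The definition of $\omega$ in (2.1) then becomes (2.3). □

We next compute the Hessian at the point (2.2). Since $S$ is invariant under right multiplication by orthogonal matrices, we may take $W^{\mathrm T}=[I_p,0]$. Extend $U$ to an orthonormal eigenbasis $u_1,\dots,u_n$ with eigenvalues $a_1,\dots,a_n$. For a direction $Z$, put

$$P=XX^{\mathrm T},\quad D=XZ^{\mathrm T}+ZX^{\mathrm T},\quad z_{ji}=u_j^{\mathrm T}Ze_i,\quad D_{ij}=u_i^{\mathrm T}Du_j .$$

Using $\mathrm{tr}(G^k)=\mathrm{tr}(P^k)$ and $\mathrm{tr}(GH)=\mathrm{tr}(AP^2)$, we get

$$\nabla^2S(X)[Z,Z]=\mathrm{tr}(Z^{\mathrm T}\Gamma Z)+\mathrm{tr}\big((P+\tfrac12A)D^2\big)-\frac{s}{4r}(\mathrm{tr}\,D)^2,$$

where $\Gamma=P^2+\frac12(AP+PA)-\omega^2I$. Lemma 2.1 gives $\Gamma=-\omega^2(I-UU^{\mathrm T})$. For $i\le p$ let

$$b_i=y_i+\tfrac12a_i=\tfrac12\sqrt{a_i^2+4\omega^2}\ \ge\ \omega .$$

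With $\omega^2=y_i^2+a_iy_i$, the Hessian becomes

$$\begin{aligned}\nabla^2S(X)[Z,Z]={}&\frac12\sum_{i\le p<j}y_i(a_j-a_i)z_{ji}^2-\omega^2\sum_{i,j>p}z_{ji}^2\\&+\sum_{i,j\le p}b_iD_{ij}^2-\frac{s}{4r}(\mathrm{tr}\,D)^2 .\end{aligned} \tag{2.4}$$

The following theorem gives the conclusions of [4, Theorems 2.2 and 2.3] on minimizers and saddle points with no assumption on the spectrum.

**Theorem 2.2.** *Let $A$ be any real symmetric matrix. A stationary point of (1.3) is a global minimizer if its range is a lowest eigenspace, and a strict saddle point otherwise. In particular, (1.3) is shift-free. At every stationary point of rank less than $r$, the Hessian has an eigenvalue at most $-1$.*

*Proof.* If $p<r$, the unit direction $Z=u_ne_r^{\mathrm T}$ has curvature $-\omega^2\le-1$ by (2.4). If $p=r$ and the range is not a lowest eigenspace, there are $i\le r<j$ with $a_j<a_i$. Then $u_je_i^{\mathrm T}$ has negative curvature.

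At all remaining stationary points, $a_1,\dots,a_r$ are $\lambda_1,\dots,\lambda_r$ in some order. By Lemma 2.1, $S$ takes the same value at all of them. A global minimizer exists by coercivity and must be one of them, so all of them are global minimizers. □

Theorem 2.2 remains true if the last term of (1.3) is dropped; one sets $\omega=1$ throughout. That term serves to limit the spread of the singular values, which gives the next estimate.

**Theorem 2.3.** *Suppose $\gamma>0$, and let $L=\max\{1,\|A\|_2\}$. At every global minimizer of (1.3),*

$$\kappa\le\frac{112\,\min\{r,L\}\,L^2}{\min\{\gamma,1\}} .$$

*Proof.* Take $a_i=\lambda_i$, so that $y_1\ge\cdots\ge y_r$. From $y_i\le L+\omega$ and $\omega\le1+s/2$ we obtain $\omega\le L+2\le3L$. Hence $1\le b_i\le L/2+\omega\le7L/2$.

The first line of (2.4) has eigenvalues in $[\frac12y_r\gamma,\ Ly_1]$. For the second line, note that $(\mathrm{tr}\,D)^2\le r\sum_{i\le r}D_{ii}^2$ and $s/4\le\omega/2\le b_i/2$. That line therefore lies between one half of

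$$\sum_{i,j\le r}b_i\big(\sqrt{y_i}\,z_{ji}+\sqrt{y_j}\,z_{ij}\big)^2$$

and this form itself. The kernel of this form consists of the rotations, and its other eigenvalues are $(b_i+b_j)(y_i+y_j)$ for $i\le j$. These lie in $[4y_r,\ 14Ly_1]$. Thus

$$\kappa\le\frac{28L}{\min\{\gamma,1\}}\cdot\frac{y_1}{y_r}.$$

Since $y(a,\omega)\,y(-a,\omega)=\omega^2$, we have $y_r\ge\omega^2/(L+\omega)\ge\omega/(2L)$. Also $y_1\le rs\le2r\omega$ and $y_1\le L+\omega\le2L\omega$. Hence $y_1/y_r\le4L\min\{r,L\}$. □

### 2.2 A Model with Shift-Insensitive Conditioning

The bound in Theorem 2.3 involves $\|A\|_2$, so it deteriorates when a large multiple of $I$ is added to $A$. We now remove this effect. The idea is to keep $G$ close to a multiple of the identity, and to let that multiple encode the location of the wanted eigenvalues.

For $X\ne0$ define

$$E=G/s-I_r,\qquad K=H/s,\qquad \rho=\tfrac1r\mathrm{tr}\big(K(I_r-E+E^2)\big),$$

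$$\epsilon=\|E\|_{\mathrm F},\qquad \eta=\|K\|_{\mathrm F},\qquad \ell=s+s^{-1},\qquad M=\ell^2+\eta^2 .$$

The quantities $E$, $K$ and $\rho$ do not change when $X$ is rescaled. Let

$$g(s,\rho)=\int_0^s\sigma^9\big[(\sigma+\sigma^{-1})\,u(\sigma)+220\,u(\sigma)^3\big]\,d\sigma,\qquad u(\sigma)=\rho+\sigma-\sigma^{-1}.$$

Our second model is

$$\min_{X\in\mathbb R^{n\times r}}\ T(X)=r\,g(s,\rho)+s^{10}\Big(\tfrac12\ell^2\epsilon^2+C\epsilon^4M^3\Big),\qquad C=10^9r^6 . \tag{2.5}$$

This is a polynomial model. Indeed, $s^3\rho$ is a cubic polynomial in $(G,H)$. The function $g$ is cubic in $\rho$, and the coefficient of $\rho^j$ is a polynomial in $s$ of degree at most 13. That coefficient is divisible by $s^{7+j}$, hence by $s^{3j}$. The other two terms of (2.5) are

$$\tfrac12s^6(1+s^2)^2\|G-sI_r\|_{\mathrm F}^2\quad\text{and}\quad C\|G-sI_r\|_{\mathrm F}^4\big((1+s^2)^2+\|H\|_{\mathrm F}^2\big)^3 .$$

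So $T$ has order at most 32, and $T(0)=0$.

**Lemma 2.4.** *For every symmetric $A$, the function $T$ is coercive and each nonzero stationary point satisfies $G=sI_r$. Moreover, $T(X)>0$ whenever $\epsilon\ge1/4$.*

*Proof.* Since $G\succeq0$ and $\mathrm{tr}\,G=rs$, we have $\epsilon\le r$. Thus $|\rho|\le3r\eta\le3r^2\|A\|_2$. The function $g$ increases with $\rho$, so $T(X)\ge r\,g(s,-3r^2\|A\|_2)$. This tends to $+\infty$ with $s$, which proves coercivity.

For $0<\vartheta\le1$ and $\sigma=\vartheta s$, we have $\sigma+\sigma^{-1}\le\ell/\vartheta$ and $|u(\sigma)|\le4r\sqrt M/\vartheta$. With $c=15000r^3$, the partial derivatives of $g$ therefore satisfy

$$|s\,g_s|\le c\,s^{10}M^{3/2},\qquad 0<g_\rho\le c\,s^{10}M . \tag{2.6}$$

Note that $C\ge c^2>64rc$ and $M\ge\ell^2\ge4$.

First suppose $\epsilon\ge1/4$. Rescale $X$, so that $s$ varies while $\epsilon,\eta,\rho$ stay fixed. Both $s^{10}\ell^2$ and $s^{10}M^3$ are polynomials in $s$ with nonnegative coefficients, and the latter is divisible by $s^4$. Hence

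$$s\,\frac{\partial T}{\partial s}\ge s^{10}\big(4C\epsilon^4M^3-rcM^{3/2}\big)>0 .$$

So $X$ is not stationary, and integration along the ray gives $T(X)>0$.

Now suppose $0<\epsilon<1/4$. For $t$ near 1, consider the curve

$$X_t=X(I+E)^{-1/2}(I+tE)^{1/2}.$$

Along it $s$ is fixed, $E$ becomes $tE$, and $K$ becomes $(I+tE)^{1/2}K_0(I+tE)^{1/2}$, where $K_0=G^{-1/2}HG^{-1/2}$. Consequently

$$r\rho(X_t)=R(X)+t^3\,\mathrm{tr}(K_0E^3). \tag{2.7}$$

Let a prime denote the derivative at $t=1$. Since $\|K_0\|_{\mathrm F}\le\frac43\eta$, we get $|r\rho'|\le4\eta\epsilon^3$. Since $\|E(I+E)^{-1}\|_2\le\frac13$, we get $\|K'\|_{\mathrm F}\le\eta/3$. This gives $|M'|\le\frac23M$ and $(\epsilon^4M^3)'\ge2\epsilon^4M^3$. By (2.6) and the inequality $4cM^{3/2}\epsilon^3\le2\epsilon^2+2c^2M^3\epsilon^4$,

$$T'\ge s^{10}\big(4\epsilon^2+2C\epsilon^4M^3-4cM^{3/2}\epsilon^3\big)\ge2s^{10}\epsilon^2>0 .$$

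Again $X$ is not stationary. □

**Theorem 2.5.** *Let $A$ be any real symmetric matrix.*

*(i) The nonzero stationary points of (2.5) are the matrices $X=\sqrt s\,U$, where $U\in\mathbb R^{n\times r}$ is an orthonormal basis of an invariant subspace and $s^{-1}-s=\mathrm{tr}(U^{\mathrm T}AU)/r$. Such a point is a global minimizer if its range is a lowest eigenspace, and a strict saddle point otherwise. The origin is not a local minimizer. In particular, (2.5) is shift-free.*

*(ii) If $\gamma>0$, then at every global minimizer there is a number $\xi\in[1,2]$ such that*

$$\kappa=\frac{\max\{w,\xi\}}{\min\{\gamma,\xi\}} . \tag{2.8}$$

*Thus $\kappa=w/\gamma$ whenever $0<\gamma\le1$ and $w\ge2$.*

*Proof.* By Lemma 2.4, a nonzero stationary point has $E=0$. Near any point with $E=0$, (2.7) gives

$$T=r\,g(s,R/r)+\tfrac12s^{10}\ell^2\epsilon^2+O(\epsilon^3). \tag{2.9}$$

At that point $\nabla T=rg_s\nabla s+g_\rho\nabla R$. Here $\nabla s$ is a nonzero multiple of $X$, while $X^{\mathrm T}\nabla R=0$ and $g_\rho>0$. So stationarity means $g_s=0$ and $\nabla R=0$. The first condition is $u(s)=0$, and the second says that the range is invariant. This identifies the stationary points.

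Rotate the columns of $U$ into eigenvectors and complete them to an eigenbasis $[U,U_\perp]$ with eigenvalues $a_1,\dots,a_n$. Use coordinates $z_{ji}$ as before. A direction $Z=UZ_1+U_\perp Z_2$ is orthogonal to the rotations exactly when $Z_1$ is symmetric. For such $Z$, the first variations of $s$ and $E$ are

$$\frac{2\sqrt s}{r}\mathrm{tr}Z_1\qquad\text{and}\qquad\frac2{\sqrt s}\Big(Z_1-\frac{\mathrm{tr}Z_1}{r}I_r\Big).$$

Also $g_{ss}=s^8\ell^2$ and $\nabla^2R[Z,Z]=\frac2s\sum_{i\le r<j}(a_j-a_i)z_{ji}^2$. Substituting into (2.9), we obtain

$$\nabla^2T(X)[Z,Z]=\frac{2g_\rho}{s}\Big(\sum_{i\le r<j}(a_j-a_i)z_{ji}^2+\xi\|Z_1\|_{\mathrm F}^2\Big),\qquad \xi=\frac{2s^{10}\ell^2}{g_\rho}. \tag{2.10}$$

If the range is not a lowest eigenspace, (2.10) has a negative direction. For fixed $\rho$, we have $g(s,\rho)<0$ for small $s>0$. Taking $G=sI_r$ shows that the origin is not a local minimizer. The remaining stationary points share one value of $T$, so by coercivity they are the global minimizers. This proves (i).

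Formula (2.8) follows from (2.10), and it remains to bound $\xi$. Since $u(s)=0$, we have $u(\vartheta s)=-(1-\vartheta)\big(s+(\vartheta s)^{-1}\big)$. Therefore

$$\frac{g_\rho}{s^{10}}=\int_0^1\vartheta^9\Big[\vartheta s+\frac1{\vartheta s}+660(1-\vartheta)^2\Big(s+\frac1{\vartheta s}\Big)^2\Big]d\vartheta .$$

Now $\ell\le s+(\vartheta s)^{-1}\le\ell/\vartheta$. The integrals of $\vartheta^9(1-\vartheta)^2$ and $\vartheta^7(1-\vartheta)^2$ over $[0,1]$ are $1/660$ and $1/360$. Using $\ell\ge2$, we conclude that

$$\ell^2\le\frac{g_\rho}{s^{10}}\le\frac\ell9+\frac{11}6\ell^2<2\ell^2 .$$

Hence $\xi\in[1,2]$. □

We add two remarks. Firstly, let $U$ have orthonormal columns, and choose $s$ by the scalar equation in Theorem 2.5(i). Then $X_0=\sqrt s\,U$ satisfies $T(X_0)<0$. By Lemma 2.4, every $X$ with $T(X)\le T(X_0)$ has full rank, and its Gram matrix has condition number below $5/3$. So any method that never exceeds its initial function value preserves rank, with no further stepsize condition of the kind in [4, Theorem 3.2].

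Secondly, Theorems 2.2 and 2.5(i) extend to a pencil $(A,B)$ with $B\succ0$. One takes $G=X^{\mathrm T}BX$ and changes variables to $B^{1/2}X$, as in [4].

## 3 Lower Bounds

A model satisfies $f_{QAQ^{\mathrm T}}(QX)=f_A(X)$ for orthogonal $Q$, so we may take $A=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$. Let $F_G$ and $F_H$ be the symmetric partial gradients of a twice continuously differentiable $F$. Suppose that $X$ is stationary and has rows $x_1^{\mathrm T},\dots,x_r^{\mathrm T},0,\dots,0$. Since $\nabla f_A=2XF_G+2AXF_H$,

$$(F_G+\lambda_iF_H)x_i=0,\qquad i\le r. \tag{3.1}$$

For $i\le r<j$ let $Z=e_jx_i^{\mathrm T}$, which is orthogonal to the rotations. Replacing $X$ by $X+tZ$ adds $t^2x_ix_i^{\mathrm T}$ to $G$ and $t^2\lambda_jx_ix_i^{\mathrm T}$ to $H$. By (3.1),

$$\nabla^2f_A(X)[Z,Z]=2(\lambda_j-\lambda_i)\,x_i^{\mathrm T}F_Hx_i . \tag{3.2}$$

For (1.1) we have $F_H=I/2$. Thus (1.1) has $\kappa\ge w/\gamma$ for every $\mu>\lambda_r$, $\beta$ and $\theta$. This is the value attained in Theorem 2.5.

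### 3.1 The Order of a Shift-Free Model

In this subsection we also allow *filtered models*

$$f_A(X)=F(X^{\mathrm T}X,\ X^{\mathrm T}AX,\ \dots,\ X^{\mathrm T}A^dX),$$

with order and exactness defined as before. For $a\in\mathbb R^r$ put

$$m(a)=\inf_{B\in\mathbb R^{r\times r}}F\big(B^{\mathrm T}B,\ B^{\mathrm T}\mathrm{Diag}(a)B,\ \dots,\ B^{\mathrm T}\mathrm{Diag}(a)^dB\big),$$

and let $v(t)=m(t,\dots,t)$. The function $m$ is symmetric in its arguments. If $a$ lists $r$ diagonal entries of $A$, then $m(a)$ is the infimum of $f_A$ over matrices supported on the corresponding rows.

**Lemma 3.1.** *Suppose the model is shift-free. Let $a'$ be obtained from $a$ by replacing one entry $a_i$ by a number $t\ge\max_ja_j$. Then $m(a)\le m(a')$, with strict inequality if $a_i<t$. Consequently $v$ is strictly increasing.*

*Proof.* Exactness for a diagonal matrix whose other entries exceed those of $a$ shows that the infimum $m(a)$ is attained, for every $a$.

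Now take $A=\mathrm{Diag}(a,t,\dots,t)$. By exactness, $\min f_A=m(a)$. The value $m(a')$ is taken by $f_A$ at a matrix supported on the rows corresponding to $a'$. If $a_i<t$, the range of that matrix is not a lowest eigenspace, so it is not a minimizer. The last claim follows by replacing the $r$ entries one at a time. □

The obstruction for quartic models is that $v$ must also be rational and bounded above.

**Theorem 3.2.** *Let $1\le r<n$, and consider a filtered polynomial model of order at most four.*

*(i) The model is not shift-free, whatever the value of $d$.*

*(ii) If $d=1$ and $f_A$ is coercive for every $A$, then the model fails to be exact on a nonempty open set of symmetric matrices.*

*Proof.* Normalize $F(0)=0$, so that $v\le0$. For each $t$, the function

$$\varphi_t(G)=F(G,tG,\dots,t^dG)$$

is a polynomial of degree at most two in the symmetric matrix $G$, with coefficients polynomial in $t$. We first show that the following properties are incompatible.

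(a) The function $v$ is nondecreasing and not constant.

(b) For every $t$, the number $v(t)$ is the value of $\varphi_t$ at a point where $\nabla\varphi_t=0$.

The equation $\nabla\varphi_t(G)=0$ is a linear system with coefficients polynomial in $t$. For all but finitely many $t$, the ranks of its matrix and its augmented matrix equal their ranks over the field $\mathbb R(t)$. So (b) implies that the system has a solution over $\mathbb R(t)$. A quadratic has the same value at all of its stationary points. Hence $v$ agrees with a rational function outside a finite set.

A rational function that is bounded above has the same limit, finite or $-\infty$, as $t\to+\infty$ and as $t\to-\infty$. This contradicts (a).

To prove (i), suppose the model is shift-free. Lemma 3.1 gives (a). Exactness for $A=tI$ shows that the minimum $v(t)$ of $\varphi_t$ over $G\succeq0$ is attained at a positive definite matrix. This is an interior point of the cone, so (b) holds.

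To prove (ii), suppose the model is exact on a dense set. Write $f_A=l_A+q_A$, where the two parts are homogeneous of degrees two and four in $X$. Coercivity gives $q_A\ge0$ and excludes any $X\neq0$ with $q_A(X)=0$ and $l_A(X)\le0$.

It follows that the sets $\{X:f_A(X)\le0\}$ are uniformly bounded for bounded $A$. Otherwise, normalizing an unbounded sequence and passing to a limit would produce such an excluded $X$. Hence the infima defining $m$ are attained, and $m$ is continuous.

For an exact $A$, the value of $m$ at the $r$ smallest eigenvalues is at most its value at any other $r$ eigenvalues. By density and continuity this holds for every $A$. So the non-strict inequality of Lemma 3.1 holds. Replacing entries one at a time shows that $v$ is nondecreasing and that

$$v(\min\nolimits_ia_i)\le m(a)\le v(\max\nolimits_ia_i).$$

An exact $A$ with simple eigenvalues satisfies $m(\lambda_1,\dots,\lambda_r)<m(\lambda_2,\dots,\lambda_{r+1})$. Thus $v$ is not constant, and (a) holds.

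Fix $t$, and take exact matrices with simple eigenvalues that tend to $tI$. For each of them, the rows $x_1,\dots,x_r$ of a minimizer form a basis of $\mathbb R^r$. By (3.1), $x_i^{\mathrm T}F_Hx_j=0$ for $i\ne j$. By (3.2), $x_i^{\mathrm T}F_Hx_i\ge0$. Since $(F_G+tF_H)x_i=(t-\lambda_i)F_Hx_i$, we obtain

$$-\delta F_H\preceq F_G+tF_H\preceq\delta F_H,\qquad \delta=\max\nolimits_{i\le r}|\lambda_i-t| .$$

The minimizers are bounded, so a subsequence converges. In the limit, $\nabla\varphi_t=F_G+tF_H=0$ and the function value is $v(t)$. This is (b), and we have a contradiction. □

Together with Theorem 2.2, this shows that the least order of a shift-free polynomial model is exactly six, for all $1\le r<n$.

### 3.2 The Condition Number of a Shift-Free Model

A model is *affine in $A$* if

$$F(G,H)=\phi(G)+\mathrm{tr}(N(G)H)$$

with $N(G)$ symmetric. Model (1.3) is of this kind. The next theorem shows that, for fixed $r\ge3$, the exponent of $L$ in Theorem 2.3 cannot be lowered by another such model of order at most $2r$.

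**Theorem 3.3.** *Let $3\le r<n$. Consider a shift-free polynomial model that is affine in $A$, is coercive for every $A$, and has order at most $2r$. There is a constant $c_0>0$, depending on the model, with the following property. For every sufficiently large $L$, some $A$ with $\|A\|_2=L$ and $\gamma=1$ has $\kappa\ge c_0L^2$ at every global minimizer.*

*Proof.* We first show that $N(G)\succeq0$ for all $G\succeq0$. Let $B\in\mathbb R^{r\times r}$ have last row $x^{\mathrm T}$, and put $G=B^{\mathrm T}B$. By Lemma 3.1,

$$\phi(G)+t\,x^{\mathrm T}N(G)x\ge m(0,\dots,0,t)\ge m(0)\qquad\text{for all }t\ge0.$$

Hence $x^{\mathrm T}N(G)x\ge0$. For $G\succ0$, the choices $B=OG^{1/2}$ with $O$ orthogonal make $x$ point in every direction. So $N(G)\succeq0$, and continuity covers singular $G$. In particular, $A\succeq A'$ implies $f_A\ge f_{A'}$.

Next, let $\pi(G)=\mathrm{tr}(N(G)G)\ge0$. We claim that $\pi(G_0)>0$ for some singular $G_0\succeq0$. Since $f_A$ depends on $A$, there is a matrix $G_1\succ0$ with $\pi(G_1)>0$. Let $o_1,\dots,o_r$ be orthonormal eigenvectors of $G_1$.

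If the claim fails, the polynomial $\pi(\sum_iy_io_io_i^{\mathrm T})$ vanishes on each hyperplane $y_i=0$. Its degree is at most $r$, so it is a constant multiple of $y_1\cdots y_r$. Along the ray $G=tG_1$, the function $f_{-aI}$ then equals $\phi(tG_1)-at^r\pi(G_1)$. Since $\deg\phi\le r$, this is unbounded below for large $a$, a contradiction.

Let $\phi_*=\min_{G\succeq0}\phi(G)$, and fix $a>0$ with $\phi(G_0)-a\pi(G_0)\le\phi_*-1$. For $L\ge a+2$, take

$$A=\mathrm{Diag}(\underbrace{-a,\dots,-a}_{r-1},\ L-1,\ L,\dots,L).$$

The singular matrix $G_0$ is the Gram matrix of a matrix supported on the first $r-1$ rows. Therefore every global minimizer $X$ satisfies

$$f_{-aI}(X)\le f_A(X)\le\phi_*-1 .$$

By coercivity of $f_{-aI}$, these minimizers are bounded uniformly in $L$. Below, $c_1$ and $c_2$ are positive constants independent of $L$.

By exactness, only the rows $x_1,\dots,x_r$ of $X$ are nonzero. The last inequality and $N\succeq0$ give $a\sum_{i<r}x_i^{\mathrm T}N(G)x_i\ge1$. Hence, for some $i<r$,

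$$x_i^{\mathrm T}N(G)x_i\ge c_1\|x_i\|^2. \tag{3.3}$$

Now set row $r$ of $X$ to zero. The Gram matrix becomes $G'=G-x_rx_r^{\mathrm T}$, and the function value does not decrease. Thus

$$(L-1)\,x_r^{\mathrm T}N(G)x_r\le\phi(G')-\phi(G)-a\,\mathrm{tr}\big((N(G')-N(G))G'\big)\le c_2\|x_r\|^2, \tag{3.4}$$

because $\phi$ and $N$ are Lipschitz on bounded sets.

Apply (3.2) with $j=r+1$. By (3.3), one unit direction has curvature at least $2c_1L$. By (3.4), another has curvature at most $2c_2/(L-1)$. So $\kappa\ge c_1L(L-1)/c_2$. □

On these same matrices, model (2.5) has $\kappa\le2L$. For $r\ge16$ its order is at most $2r$, so affinity cannot be dropped from Theorem 3.3.

Formula (2.8) still exceeds $w/\gamma$ when the gap is large or the width is small. Every smooth shift-free model has a limitation of exactly this form.

**Proposition 3.4.** *Let (1.2) be shift-free with $F$ twice continuously differentiable, and let $t\in\mathbb R$. There is a number $\xi_0>0$ such that every $A$ with $\lambda_1=\cdots=\lambda_r=t<\lambda_{r+1}$ has a global minimizer at which*

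$$\kappa\ge\frac{\max\{w,\xi_0\}}{\min\{\gamma,\xi_0\}} .$$

*Proof.* Fix $B$ attaining $m(t,\dots,t)$, and let $X$ consist of $B$ followed by zero rows. It is a global minimizer for every such diagonal $A$. The direction $X/\|X\|_{\mathrm F}$ is orthogonal to the rotations, and its curvature $\alpha_0\ge0$ does not depend on $\lambda_{r+1},\dots,\lambda_n$.

By (3.2), the unit direction $e_jx_1^{\mathrm T}/\|x_1\|$, $j>r$, has curvature $\alpha_1(\lambda_j-t)$. The number $\alpha_1\ge0$ is also independent of those eigenvalues. If $\alpha_0\alpha_1=0$, then $\kappa=\infty$. Otherwise take $\xi_0=\alpha_0/\alpha_1$ and use $j=r+1$ and $j=n$. □

## 4 Discussions and Conclusions

The condition $\mu>\lambda_r$ of [4] can be removed without introducing an inverse or a spurious local minimizer. Among polynomials in $X^{\mathrm T}X$ and $X^{\mathrm T}AX$, this requires order six, and order six suffices. For coercive shift-free models that are affine in $A$ and have order at most $2r$, the best possible worst-case condition number at unit gap is quadratic in $\|A\|_2$. A non-affine polynomial does at least as well as every tuning of (1.1) when $0<\gamma\le1$ and $w\ge2$, wherever the spectrum lies.

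The lower bounds concern models with exactly $r$ columns and with coefficients independent of $A$. They do not restrict algorithms that first estimate the spectrum and then choose a model. The condition number is a local quantity, and we make no claim about running times. Model (1.3) is simple enough to be used with the Barzilai–Borwein method of [4], but we have not tested it numerically. Model (2.5), with its high order, large constant and degenerate stationary point at the origin, is meant as an existence result.

Two questions remain. The least order of a shift-free model that satisfies (2.8) lies between 6 and 32, and we do not know its value. We also do not know how many additional columns a quartic model needs in order to dispense with the shift.
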